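\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\jac}{\mathrm{Jac}\,}
\newcommand{\cjac}{\mathrm{Jac}^c}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{An Exponential Lower Bound for\\ Formal Nonsmooth Implicit Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonsmooth implicit calculus of Bolte, Le, Pauwels and Silveti-Falls can be applied to a program when the matrices obtained by differentiating it formally are invertible. This may fail for a well-posed equation, and the natural remedy is to rewrite the program. We show that the remedy can have exponential cost. In every dimension $d\ge3$ there is a ReLU network with $O_\varepsilon(k)$ neurons computing a $(1+\varepsilon)$-bi-Lipschitz homeomorphism, such that any program for this map with invertible formal Jacobians has at least $2^k/(48d)$ layers. The layers may be arbitrary definable Lipschitz maps of arbitrary width. Both the dimension and the exponential growth are sharp: locally, five layers always suffice in dimension two, and $2^{O(k)}$ layers in dimension three. We also deduce a statement which involves no differentiation rule. Every ReLU network that computes our map with fewer than $2^k/(48d)$ hidden layers loses injectivity under arbitrarily small changes of its biases.
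\end{abstract}

\section{Introduction}

\paragraph{Implicit layers.}
An implicit layer returns the solution $y=G(x)$ of an equation $F(x,y)=0$. Equilibrium models \cite{bai} and inverses of invertible networks \cite{behrmann,dinh} are of this kind. Bolte, Le, Pauwels and Silveti-Falls \cite[Theorem 2]{blps} justified the usual formula $-B^{-1}A$ for the derivative of a locally Lipschitz $G$ when $F$ is nonsmooth. Here $[A\ B]$ ranges over a conservative Jacobian of $F$ \cite{bp}, and all the blocks $B$ must be invertible. Their result is operational because such a Jacobian can be read off any program for $F$, by multiplying the Clarke Jacobians of its steps. We study how much the invertibility condition restricts this procedure.

\paragraph{Singular matrices created by a program.}
Write the equation $y=x$ as
\[
\relu(y)-\relu(-y)=x .
\]
The formal derivative of the left side at the origin is $[0,2]$, so the condition fails. The fault lies with the program, and writing $y$ in its place repairs it. One could hope that this is typical, so that any well-conditioned equation with a short program would have another short program that passes the test. Invertibility could then be replaced by well-posedness, up to a compilation step. We prove that this hope is false as soon as there are three unknowns, or two unknowns and a parameter.

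\paragraph{The cost of nonsmooth calculus.}
Bolte, Boustany, Pauwels and Pesquet-Popescu \cite{bbpp} showed that conservative gradients are cheap, and gave complexity-theoretic evidence that Clarke subgradients and directional derivatives are not. Their bounds do not concern invertibility. Closer to our question, Griewank, Bernt, Radons and Streubel \cite[Section 4]{gbrs} studied representations of piecewise linear maps whose determinants keep their sign under perturbation. Their unstable examples either can be repaired by cancelling terms or are not injective to begin with. We know of no earlier lower bound on the cost of such a repair. If invertibility is not required, depth is never an issue: two hidden layers represent every piecewise linear function of three variables \cite{arora}.

\paragraph{Spirals and straight-line motions.}
Freedman and He \cite{fh} showed that a logarithmic spiral needs many factors of small distortion. Alamdari et al.\ \cite[Theorem 2]{morph} showed that straightening a spiral drawing in the plane needs many straight-line motions, since each removes a bounded amount of winding. We borrow this last idea. To use it, we turn a program of any width into a polygonal path of injective maps, with one segment per layer. We then recover a winding number in dimension $d\ge3$, where $\R^d\setminus\{0\}$ is simply connected, from the cross-ratio of four rays in a moving quotient space.

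\paragraph{Main contributions:}\mbox{}\\
\textbf{---} We prove an unconditional exponential lower bound on the depth of programs with invertible formal Jacobians (Theorem~\ref{th:main}). It holds for near-isometries computed by small ReLU networks. With two unknowns and one parameter, the layers need not even be definable (Proposition~\ref{prop:two}).

\noindent\textbf{---} We prove upper bounds in dimensions two and three (Theorem~\ref{th:upper}). For a network with $K$ neurons, the worst-case depth after repair is at most $5$ in the plane and $2^{\Theta(K)}$ in $\R^3$.

\noindent\textbf{---} We show that, once biases are trainable, a singular formal Jacobian means that solutions really cease to be unique (Corollary~\ref{cor:bias}). No other calculus can remove this failure.

\paragraph{Definitions and Notations.}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and identify $\R^2$ with $\C$. A map is \emph{piecewise linear} (PL) if it is continuous and affine on each of finitely many polyhedra covering its domain. \emph{Homogeneous} means positively homogeneous of degree one. A homeomorphism is \emph{$\Lambda$-bi-Lipschitz} if it and its inverse are $\Lambda$-Lipschitz. The Clarke Jacobian is denoted by $\cjac$. \emph{Definable} refers to a fixed, arbitrary o-minimal structure on the real field \cite{coste}. Semialgebraic maps and the usual activation, pooling and sorting layers are covered. The results we quote are collected in Appendix~\ref{app:lex}.

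\section{A lower bound for formal implicit differentiation}\label{sec:lower}

\paragraph{Programs and regularity.}
We allow far more general programs than one could implement, which strengthens the lower bounds.

\begin{definition}[Regular program]
Let $F:\R^n\times\R^m\to\R^m$, with $n\ge0$. A \emph{program of depth $L$} for $F$ is a decomposition $F=g_L\circ\dots\circ g_1$, valid near the origin, into locally Lipschitz maps between open subsets of Euclidean spaces of any dimensions. It is \emph{definable} if its layers $g_i$ are. With $u_0=\Id$ and $u_i=g_i\circ u_{i-1}$, its \emph{formal Jacobian} at the origin is the set of products
\[
\cjac g_L(u_{L-1}(0))\cdots\cjac g_2(u_1(0))\,\cjac g_1(0).
\]
The program is \emph{regular} if the $m\times m$ block $B$ is invertible for every $[A\ B]$ in this set.
\end{definition}

Regularity is the invertibility hypothesis of \cite[Theorem 2]{blps} at the origin, for the conservative Jacobian given by the chain rule. The case $n=0$ corresponds to inverting a map, and depth one corresponds to Clarke's condition \cite{clarke76}. Skip connections are covered, since a layer may copy its input. Giving the layers other convex-valued conservative Jacobians cannot help, because these contain the Clarke Jacobians \cite[Theorem 1]{blps}.

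\paragraph{ReLU networks.}
A network $H:\R^d\to\R^d$ with $K$ neurons is given by
\begin{equation}\label{eq:net}
a_i=\ell_i(y,h_1,\dots,h_{i-1})+b_i,\qquad h_i=\relu(a_i)\quad(1\le i\le K),\qquad H(y)=\ell(y,h),
\end{equation}
with $\ell_i$ linear and $\ell$ affine. Its number of hidden layers is the length of the longest chain of dependent neurons. For $q\in\R^K$, let $M(q)$ be the Jacobian of the affine map obtained by setting $h_i=q_ia_i$. Let $Q=\prod_iQ_i$, where $Q_i$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $a_i$ is negative, zero or positive at $y=0$. The matrices $M(q)$, $q\in Q$, are the possible outputs of backpropagation at the origin. We call the network \emph{regular} if they are all invertible.

A regular network with $L\ge1$ hidden layers gives a regular definable program of depth $L$. Indeed, let each layer append the new activations to its input, and merge $\ell$ into the last one. The formal Jacobian is then contained in $\{M(q):q\in Q\}$.

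\paragraph{The main result.}
All proofs for this section are in Appendix~\ref{app:lower}.

\begin{theorem}[Regularity can cost exponential depth]\label{th:main}
For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For all $d\ge3$ and $k\ge1$, there is a homogeneous PL homeomorphism $\Phi$ of $\R^d$ such that
\begin{itemize}
\item[(i)] $\Phi$ is $(1+\varepsilon)$-bi-Lipschitz;
\item[(ii)] $\Phi$ is computed by a ReLU network with at most $C_\varepsilon k$ neurons;
\item[(iii)] every regular definable program for $\Phi$, or for $(x,y)\mapsto\Phi(y)-x$, has depth at least $2^k/(48d)$.
\end{itemize}
\end{theorem}

\paragraph{Cones over twists.}
A \emph{twist} is a PL homeomorphism $f$ of $\C$ which is the identity near $0$ and outside a bounded set. As the real number $\sigma$ decreases from $+\infty$ to $0$, a continuous argument of $f(\sigma)$ changes by $2\pi\nu(f)$ for an integer $\nu(f)$, the \emph{number of turns}. Write $y=(t,\zeta,w)\in\R\times\C\times\R^{d-3}$ and set
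\begin{equation}\label{eq:cone}
U_f(t,\zeta)=\begin{cases}tf(\zeta/t)-\zeta&\text{if }t>0,\\0&\text{if }t\le0,\end{cases}
\qquad
\Phi_f(t,\zeta,w)=\big(t,\ \zeta+U_f(t,\zeta),\ w\big).
\end{equation}
Then $\Phi_f$ is a homogeneous PL homeomorphism, with inverse $\Phi_{f^{-1}}$. Every neighborhood of the origin contains a scaled copy of the whole twist. Theorem~\ref{th:main} follows from the next proposition and part (a) of the one after it.

\begin{proposition}[Turns force depth]\label{prop:turns}
Let $f$ be a twist and $d\ge3$. Every regular definable program for $\Phi_f$, or for $(x,y)\mapsto\Phi_f(y)-x$, has depth at least $|\nu(f)|/(48d)$.
\end{proposition}

\begin{proposition}[Many turns from few neurons]\label{prop:small}
Let $k\ge1$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there is a twist $f$ with $|\nu(f)|=2^k$ such that $\Phi_f$ is $(1+\varepsilon)$-bi-Lipschitz and is computed with at most $C_\varepsilon k$ neurons.
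\item[(b)] There is a twist $f$ with $|\nu(f)|=2^k$ such that $\Phi_f$ is computed with $O(k)$ neurons, whose weights belong to a finite set independent of $k$.
\end{itemize}
\end{proposition}

The network in (a) has very large weights, obtained by squaring a constant up to $k$ times. Part (b) gives up near-isometry and shows that the exponential gap does not come from the size of the weights.

\paragraph{Two unknowns and arbitrary layers.}
If $t$ is treated as a parameter, no structural assumption on the layers is needed.

\begin{proposition}[Lipschitz layers]\label{prop:two}
Let $f$ be a twist and $F(t,\zeta)=\zeta+U_f(t,\zeta)$, with parameter $t\in\R$ and unknown $\zeta\in\R^2$. Every regular program for $F$, definable or not, has depth greater than $|\nu(f)|$. Moreover, for $\varepsilon>0$ the bi-Lipschitz map $\zeta\mapsto\zeta e^{i\varepsilon\log|\zeta|}$ of the plane has no regular program.
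\end{proposition}

\begin{remark}
(a) \textbf{(The abstract theorem still applies)} For $\Phi$ as in Theorem~\ref{th:main}, the Jacobians of the pieces adjacent to a point form a conservative Jacobian consisting of near-orthogonal matrices. So \cite[Theorem 2]{blps} applies with this choice. What is expensive is to meet its hypothesis through the chain rule.\\
(b) \textbf{(Scope)} The bounds concern exact programs for a given map, and the whole formal Jacobian. They do not cover approximations, a different equation with the same solutions, or a single tie-breaking rule. For fixed weights, lexicographic differentiation \cite{nesterov,kb} finds the Jacobian of an adjacent piece in polynomial time. Section~\ref{sec:train} gives a consequence that does not depend on the differentiation rule.
\end{remark}

\section{Matching upper bounds}\label{sec:upper}

\paragraph{Factorization into shears.}
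Up to translations, a PL map $\R^d\to\R^d$ which is injective near a point agrees there with a homogeneous PL homeomorphism. It therefore suffices to consider these. For $d=1$ the two slopes have the same sign, so depth one is enough. A \emph{shear} is a map $y\mapsto y+\psi(y)v$, where $v\in\R^d$ and $\psi$ is a homogeneous PL function whose linear pieces $\ell$ all satisfy $1+\ell(v)>0$. Proofs for this section are in Appendix~\ref{app:upper}.

\begin{theorem}[Repair in dimensions two and three]\label{th:upper}
Let $\Phi$ be a homogeneous PL homeomorphism of $\R^d$.
\begin{itemize}
\item[(a)] If $d=2$, then $\Phi$ has a regular program with at most five PL layers.
\item[(b)] If $d=3$ and $\Phi$ is linear on each cone of a complete simplicial fan with $P$ maximal cones, then $\Phi$ has a regular program with $O(P)$ PL layers. It is also computed by a regular ReLU network with $P^{O(1)}$ neurons.
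\end{itemize}
The implied constants are absolute, and the layers are shears up to invertible linear maps.
\end{theorem}

Part (b) is obtained by reduction to the planar morphing theorem of \cite{morph}.

\paragraph{The worst case.}
For a network $\R^d\to\R^d$ which is injective near $0$, consider the least depth of a regular definable program for the same map. Let $D_d(K)$ be the supremum of this quantity over networks with at most $K$ neurons.

\begin{corollary}[The cost jumps in dimension three]\label{cor:worst}
We have $D_1(K)=1$ and $D_2(K)\le5$. As $K\to\infty$,
\[
D_3(K)=2^{\Theta(K)},\qquad D_d(K)\ge 2^{\Omega(K)}/d\quad\text{for all }d\ge3 .
\]
For $d=3$, the worst-case size of a smallest regular ReLU network that agrees with the map near $0$ is also $2^{\Theta(K)}$. The depth $O(P)$ in Theorem~\ref{th:upper}(b) is optimal up to a constant factor.
\end{corollary}

\section{Consequences for Machine Learning}\label{sec:train}

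\paragraph{Trainable layers.}
A singular formal Jacobian at one point might seem harmless. In training, however, the biases vary. Write $H_b$ for the network \eqref{eq:net} with biases $b$, and $\mathbb B_r$ for the closed ball of radius $r$ about $0$. The next statement combines the rank-one argument of \cite[Proposition 4.1]{gbrs} with the fact, also used in \cite{lee}, that biases move the preactivations independently. It is proved in Appendix~\ref{app:train}.

\begin{proposition}[Regularity is stable injectivity]\label{prop:stable}
Suppose that $H_{\bar b}$ is injective near $0$. If it is regular, there is $r>0$ such that $H_b$ is injective on $\mathbb B_r$ whenever $|b-\bar b|<r$. If it is not, then for every $r>0$ there is a nonempty open set of biases $b$ with $|b-\bar b|<r$ for which $H_b$ is not injective on $\mathbb B_r$.
\end{proposition}

\begin{corollary}[Shallow networks lose uniqueness]\label{cor:bias}
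Let $\Phi$ be as in Theorem~\ref{th:main}. Let $H_{\bar b}$ be a ReLU network of any width, with fewer than $2^k/(48d)$ hidden layers, which agrees with $\Phi$ near $0$. Then for every $r>0$ there is a nonempty open set of biases $b$ within $r$ of $\bar b$ for which $H_b(y)=x$ has, for some $x$, two solutions in $\mathbb B_r$.
\end{corollary}

Thus, in any such architecture, the solution is not a locally unique function of $(x,b)$. Yet the map at $\bar b$ is nearly an isometry, and it can be written with $O_\varepsilon(k)$ neurons or with two hidden layers. By Theorem~\ref{th:upper}(b), applied to the first three coordinates, $2^{O(k)}$ neurons restore local uniqueness.

\paragraph{Architectures that are invertible by design.}
Residual blocks with a contractive branch \cite{behrmann} have invertible Clarke Jacobians. So do affine coupling layers \cite{dinh}, strongly monotone Lipschitz layers and invertible linear layers. Any composition of such layers is a regular program. If it is definable and equals $\Phi$ near $0$, it has at least $2^k/(48d)$ blocks, however expressive each block is.

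\section{Conclusion and future work}

Well-posedness cannot replace the invertibility condition of formal implicit differentiation at polynomial cost, even for near-isometries and with arbitrary definable layers. In dimension three the worst-case cost is exactly exponential in the number of neurons, and linear in the number of pieces.

We have not proved a general upper bound for $d\ge4$. We also do not know whether the factor $1/d$ or the definability assumption in Proposition~\ref{prop:turns} can be removed.

\appendix

\section{Lexicon}\label{app:lex}

Besides elementary properties of the Brouwer degree, we use the following facts.

\paragraph{(F1) Mean values.}
For a locally Lipschitz map $g$, the map $\cjac g$ is upper semicontinuous with nonempty compact convex values. If a convex set $\mathcal K$ contains $\cjac g$ at every point of a segment $[u,u']$, then $g(u)-g(u')=M(u-u')$ for some $M\in\mathcal K$ \cite[Propositions 2.6.2 and 2.6.5]{clarke}.

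\paragraph{(F2) Directional derivatives.}
If $\Psi$ is definable and Lipschitz near $a$, then $\Psi'(a;y)=\lim_{r\downarrow0}(\Psi(a+ry)-\Psi(a))/r$ exists for all $y$, by the monotonicity theorem \cite{coste}. The map $\Psi'(a;\cdot)$ is definable, Lipschitz and homogeneous. This is our only use of definability.

\paragraph{(F3) Representation of PL maps.}
Every PL map on $\R^d$ is computed by a ReLU network without skip connections, with at most $\lceil\log_2(d+1)\rceil$ hidden layers \cite{arora}. If $\psi:\R^d\to\R$ is PL with distinct affine pieces $\ell_1,\dots,\ell_r$, then
\[
\psi=\max_{\Omega}\ \min\{\ell_j:\ \ell_j\ge\psi\text{ on }\Omega\},
\]
where $\Omega$ ranges over the open cells of the arrangement of the hyperplanes $\{\ell_i=\ell_j\}$ \cite{ov}. A PL map on a compact polyhedron inside a cube extends to the cube: choose a compatible triangulation and assign the value $0$ to the remaining vertices.

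\paragraph{(F4) Morphing.}
A \emph{unidirectional morph} of a straight-line drawing moves each vertex at its own constant velocity, all velocities being parallel, and keeps the drawing planar throughout. Take two straight-line planar drawings of a maximal planar graph on $N$ vertices, with the same cyclic orders at the vertices and the same outer face. Then they are joined by $O(N)$ unidirectional morphs \cite[Theorem 9]{morph}.

\section{Results from Section~\ref{sec:lower}}\label{app:lower}

\subsection{From a program to a polygonal path}

\begin{lemma}[Linearizing one layer at a time]\label{lem:path}
Let $F$ have a regular program of depth $L$. There are a ball $W$ about the origin, a constant $c>0$ and Lipschitz maps $F_0,\dots,F_L:W\to\R^m$, with $F_0$ linear and $F_L=F$, such that the interpolation
\[
F_{i-1+s}=(1-s)F_{i-1}+sF_i\qquad(1\le i\le L,\ 0\le s\le1)
\]
satisfies
\begin{equation}\label{eq:inj}
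|F_s(x,y)-F_s(x,y')|\ge c|y-y'|\qquad\text{for all }s\in[0,L]\text{ and }(x,y),(x,y')\in W .
\end{equation}
If the program is definable, so are the $F_i$.
\end{lemma}

\begin{proof}
Let $\mathcal K_i$ be the closed $\delta$-neighborhood of $\cjac g_i(u_{i-1}(0))$. It is compact and convex. By regularity and compactness, we can choose $\delta,c>0$ such that the block $B$ of every matrix in $\mathcal K_L\cdots\mathcal K_1$ has least singular value at least $c$. By (F1), $\cjac g_i\subset\mathcal K_i$ on a ball about $u_{i-1}(0)$. Choose $W$ so small that each $u_{i-1}(W)$ lies in the corresponding ball.

Fix $A_i\in\mathcal K_i$ and set $F_i=A_L\cdots A_{i+1}u_i$. For $z,z'\in W$, (F1) gives $M_i\in\mathcal K_i$ with $u_i(z)-u_i(z')=M_i(u_{i-1}(z)-u_{i-1}(z'))$. Hence
\[
F_{i-1+s}(z)-F_{i-1+s}(z')=A_L\cdots A_{i+1}\big((1-s)A_i+sM_i\big)M_{i-1}\cdots M_1(z-z').
\]
The middle factor belongs to $\mathcal K_i$. Taking $z-z'=(0,y-y')$ gives \eqref{eq:inj}.
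\end{proof}

\subsection{A winding number in any dimension}

A \emph{configuration} consists of a $d\times(d-3)$ matrix $V$ of full column rank and four vectors $p_1,\dots,p_4\in\R^d$, subject to the following condition. Their orthogonal projections $\bar p_j$ on the three-dimensional space $\Pi=(\operatorname{range}V)^\perp$ must be nonzero and lie on four distinct rays. When $d=3$, the matrix $V$ is empty and $\Pi=\R^3$.

Call a basis $(b_1,b_2,b_3)$ of $\Pi$ positive if $\det[b_1\ b_2\ b_3\ V]>0$. A positive orthonormal basis identifies the unit sphere of $\Pi$ with the Riemann sphere by stereographic projection. Two such identifications differ by a M\"obius map. Set $n_j=\bar p_j/|\bar p_j|$, and let $\chi\in\C\setminus\{0,1\}$ be the image of $n_4$ under the M\"obius map sending $n_1,n_2,n_3$ to $0,\infty,1$. This cross-ratio depends continuously on the configuration. Following four moving points is a standard way to measure twisting on a sphere, see \cite{gg}.

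\begin{lemma}[Bounded winding along a segment]\label{lem:cross}
Let $(V(s),p_1(s),\dots,p_4(s))$ be affine in $s$ and be a configuration for each $s\in[0,1]$. Then a continuous argument of $\chi(s)$ changes by at most $32\pi d$ between $s=0$ and $s=1$.
\end{lemma}

\begin{proof}
The cross-ratio is real exactly when the $n_j$ lie on a circle, that is, in an affine plane of $\Pi$. This means that $\sum_j(-1)^j\det_\Pi(n_l:l\ne j)=0$. Put $\mathcal G=\det(V^TV)>0$ and
\begin{align*}
D_j&=\det\big[(p_l)_{l\ne j}\ \ V\big]=\sqrt{\mathcal G}\,\det\nolimits_\Pi(\bar p_l:l\ne j),\\
R_j&=\det\big([p_j\ V]^T[p_j\ V]\big)=\mathcal G\,|\bar p_j|^2>0 .
\end{align*}
Multiplying by $\mathcal G\prod_l|\bar p_l|$, we see that $\chi(s)$ is real exactly when
\[
h(s):=\sum_{j=1}^4(-1)^jD_j(s)\sqrt{R_j(s)}=0 .
\]
Here $D_j$ and $R_j$ are polynomials of degrees at most $d$ and $2(d-2)$, and $h$ is analytic near $[0,1]$. If $h\equiv0$, then $\chi$ is real and nonzero, so its argument is constant.

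Otherwise $h$ has finitely many zeros in $[0,1]$. To count them, consider
\[
Z(X,s)=\prod_{\epsilon\in\{\pm1\}^4}\Big(X-\sum_j\epsilon_jD_j(s)\sqrt{R_j(s)}\Big).
\]
This product is even in each of the quantities $D_j\sqrt{R_j}$. Its coefficients in $X$ are therefore polynomials of degree at most $8$ in the $D_j^2R_j$, hence polynomials of degree at most $32(d-1)$ in $s$. Write $Z=X^rZ_1$ with $Z_1(0,\cdot)\not\equiv0$. Since $Z(h(s),s)=0$, we have $Z_1(h(s),s)=0$ wherever $h(s)\ne0$, and then everywhere by continuity. So every zero of $h$ is a root of $Z_1(0,\cdot)$, and there are at most $32(d-1)$ of them.

These zeros cut $[0,1]$ into at most $32d$ intervals. On each interval, $\chi$ is nonzero and stays in a closed half-plane bounded by $\R$. Its argument there changes by at most $\pi$.
\end{proof}

\subsection{The depth bounds}

\noindent\textbf{Proposition~\ref{prop:turns} (Turns force depth).} \emph{Every regular definable program for $\Phi_f$, or for $\Phi_f(y)-x$, has depth $L\ge|\nu(f)|/(48d)$.}

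\begin{proof}
Apply Lemma~\ref{lem:path}, setting $x=0$ in the second case. We obtain definable Lipschitz maps $\Psi_s$, $s\in[0,L]$, from a neighborhood of $0$ in $\R^d$ to $\R^d$, such that
\begin{equation}\label{eq:props}
\begin{gathered}
\Psi_0\text{ is linear},\qquad\Psi_L=\Phi_f,\qquad s\mapsto\Psi_s\text{ is affine on each }[i-1,i],\\
|\Psi_s(y)-\Psi_s(y')|\ge c|y-y'| .
\end{gathered}
\end{equation}

\emph{Step 1: reduction to three variables.} We take successive directional derivatives, as in \cite{nesterov}. Call $e$ a \emph{flat direction} of a homogeneous map $\Psi$ if $\Psi(y+\tau e)=\Psi(y)+\tau\Psi(e)$ for all $y$ and all $\tau\in\R$. By the definition of the directional derivative, a flat direction of $\Psi$ is also one of $\Psi'(a;\cdot)$. The vector $a$ is another. Indeed, for small $r>0$,
\[
\Psi\big(a+r(y+\tau a)\big)=(1+r\tau)\,\Psi\Big(a+\frac{r}{1+r\tau}\,y\Big),
\]
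which gives $\Psi'(a;y+\tau a)=\Psi'(a;y)+\tau\Psi(a)$.

Replace every $\Psi_s$ by $\Psi_s'(0;\cdot)$. Then replace every $\Psi_s$ by $\Psi_s'(e_j;\cdot)$, successively for the basis vectors $e_4,\dots,e_d$. Fact (F2) permits these operations. Each is linear in $\Psi_s$ and preserves the inequality in \eqref{eq:props}. Each fixes linear maps, and also fixes $\Phi_f$, which is homogeneous with flat directions $e_4,\dots,e_d$. Thus \eqref{eq:props} now holds on all of $\R^d$. In addition, each $\Psi_s$ is homogeneous, is linear on $E=\operatorname{span}(e_4,\dots,e_d)$, and satisfies
\begin{equation}\label{eq:flat}
\Psi_s(y+e)=\Psi_s(y)+\Psi_s(e)\qquad(y\in\R^d,\ e\in E).
\end{equation}

\emph{Step 2: a rectangle of configurations.} Choose $0<\sigma_0<\sigma_1$ such that $f(\sigma)=\sigma$ for $0<\sigma\le\sigma_0$ and for $\sigma\ge\sigma_1$. In the coordinates $(t,\zeta,w)$, let
\[
y_1=(1,0,0),\qquad y_2=(-1,0,0),\qquad y_3=(0,1,0),\qquad y_4=(1,\sigma,0).
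\]
For $(s,\sigma)\in[0,L]\times[\sigma_0,\sigma_1]$, put $V=[\Psi_s(e_4)\ \cdots\ \Psi_s(e_d)]$ and $p_j=\Psi_s(y_j)$. The matrix $V$ has full column rank because $\Psi_s$ is injective. Suppose that $\bar p_j=\alpha\bar p_l$ for some $j\ne l$ and $\alpha\ge0$. By homogeneity and \eqref{eq:flat}, $\Psi_s(y_j)=\Psi_s(\alpha y_l+e)$ for some $e\in E$. Injectivity gives $y_j=\alpha y_l+e$, which is false. So we have a configuration, and $\chi(s,\sigma)$ is continuous and nonzero on the rectangle. Its argument has total change zero around the boundary.

\emph{Step 3: the four sides.} The sides $\sigma=\sigma_0$ and $\sigma=\sigma_1$ each consist of $L$ affine segments of configurations. The side $s=0$ is one more such segment, since $\Psi_0$ is linear. On the side $s=L$ we have $\Pi=\R\times\C\times\{0\}$, $p_j=y_j$ for $j\le3$, and $p_4=(1,f(\sigma),0)$. The stereographic projection $(t,\zeta)\mapsto\zeta/(1+t)$ sends $y_1,y_2,y_3$ to $0,\infty,1$. Hence $\chi(L,\sigma)$ is a positive multiple of $f(\sigma)$, and its argument changes by $2\pi|\nu(f)|$ in absolute value. Lemma~\ref{lem:cross} now gives
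\[
2\pi|\nu(f)|\le(2L+1)\,32\pi d\le96\pi dL .\qedhere
\]
\end{proof}

\medskip
\noindent\textbf{Proposition~\ref{prop:two} (Lipschitz layers).} \emph{Every regular program for $F(t,\zeta)=\zeta+U_f(t,\zeta)$ has depth $L>|\nu(f)|$. The map $\zeta e^{i\varepsilon\log|\zeta|}$ has no regular program.}

\begin{proof}
Take $W$ and $F_i$ from Lemma~\ref{lem:path}, and $\sigma_0,\sigma_1$ as above. Fix $t>0$ so small that $(t,t\sigma)\in W$ for $0\le\sigma\le\sigma_1$. For $\sigma>0$ set $\Delta_i(\sigma)=F_i(t,t\sigma)-F_i(t,0)\in\C$. By \eqref{eq:inj}, the segment $[\Delta_{i-1}(\sigma),\Delta_i(\sigma)]$ avoids $0$. So $\Delta_i/\Delta_{i-1}$ avoids $(-\infty,0]$, and its principal argument is continuous in $\sigma$. Summing over $i$ gives a continuous argument of $\Delta_L/\Delta_0$ with values in $(-\pi L,\pi L)$. Now $\Delta_0$ has constant argument and $\Delta_L(\sigma)=tf(\sigma)$. Hence $2\pi|\nu(f)|<2\pi L$.

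For the second map, use $\Delta_i(\sigma)=F_i(\sigma)-F_i(0)$. The same reasoning would make $\varepsilon\log\sigma$ bounded as $\sigma\downarrow0$.
\end{proof}

\subsection{The small networks}

\noindent\textbf{Proposition~\ref{prop:small} (Many turns from few neurons).} \emph{There are twists with $2^k$ turns such that $\Phi_f$ is (a) $(1+\varepsilon)$-bi-Lipschitz with at most $C_\varepsilon k$ neurons, or (b) computed by $O(k)$ neurons with weights in a fixed finite set.}

\begin{proof}[Proof of (a)]
For $\gamma\ge0$, let $\clip(\zeta,\gamma)$ be the result of projecting both real coordinates of $\zeta$ onto $[-\gamma,\gamma]$.

\emph{Step 1: one slow turn.} The map $v(\zeta)=\clip\big(\zeta,\relu(\frac12-\|\zeta\|_\infty)\big)$ equals $\zeta$ for $\|\zeta\|_\infty\le\frac14$ and $0$ for $\|\zeta\|_\infty\ge\frac12$. It is $1$-Lipschitz for $\|\cdot\|_\infty$, hence $\sqrt2$-Lipschitz for $|\cdot|$. For an integer $p\ge15$ and $0\le\beta\le2\pi/p$, put
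\[
v_p(\zeta)=\frac1p\sum_{l=0}^{p-1}2^{-l}v(2^l\zeta),\qquad S_\beta(\zeta)=\zeta+(e^{i\beta}-1)\,v_p(\zeta).
\]
At almost every point, at most one term of the sum has a Jacobian other than $0$ or $\Id$. So $\jac v_p=\theta\,\Id+R$, where $\theta\in[0,1]$ and $R$ has operator norm at most $\sqrt2/p$. In particular $S_\beta-\Id$ is a contraction, and $S_\beta$ is a PL homeomorphism. Since $\cos(\beta/2)\le|1+\theta(e^{i\beta}-1)|\le1$, the singular values of $\jac S_\beta$ lie in $[1-14/p^2,\,1+9/p^2]$.

The map $S_\beta$ is the identity for $\|\zeta\|_\infty\ge\frac12$ and the rotation by $\beta$ for $|\zeta|\le2^{-p-1}$. Let $T$ be the $p$-th iterate of $S_{2\pi/p}$, and let $\lambda=2^{-p-4}$. Then $T$ is a twist, equal to the identity outside the annulus $4\lambda<\|\zeta\|_\infty<\frac12$. The singular values of $\jac T$ lie in
\[
J_p=\big[(1-14/p^2)^p,\ (1+9/p^2)^p\big]\subset(0,2),
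\]
and this interval shrinks to $\{1\}$ as $p\to\infty$.

The $p$-th iterate $S_\beta^{\,p}(\sigma)$ is nonzero for $(\beta,\sigma)\in[0,2\pi/p]\times(0,\infty)$. Take its continuous argument which vanishes for $\beta=0$. By continuity in $\beta$, this argument equals $0$ for large $\sigma$ and $p\beta$ for small $\sigma$. Therefore $\nu(T)=1$.

\emph{Step 2: nested turns.} Let $N=2^k$ and $I_j=(4\lambda^{j+1},\lambda^j/2)$ for $0\le j<N$. These intervals are disjoint. Define $f_k(\zeta)=\lambda^jT(\lambda^{-j}\zeta)$ when $\|\zeta\|_\infty\in I_j$, and $f_k(\zeta)=\zeta$ elsewhere. Each annulus is mapped onto itself, so $f_k$ is a twist with $\nu(f_k)=N$. The singular values of its Jacobian lie in $J_p$, and
\begin{equation}\label{eq:sum}
U_{f_k}(\tau,\zeta)=\sum_{j=0}^{N-1}U_T(\lambda^j\tau,\zeta).
\end{equation}
For $\tau>0$ and $\xi=\zeta/\tau$, we have $\partial_\tau U_{f_k}=f_k(\xi)-\jac f_k(\xi)\,\xi$ almost everywhere. This vanishes when $\|\xi\|_\infty>\frac12$, and has norm at most $3$ otherwise.

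Set $f(\zeta)=\eta f_k(\zeta/\eta)$ with $\eta>0$, so that $\nu(f)=N$ and $U_f(t,\zeta)=U_{f_k}(\eta t,\zeta)$. The Jacobian of $\Phi_f$ is within $3\eta$ of a block diagonal matrix with singular values in $J_p$. Choose $p$ large and $\eta$ small, depending only on $\varepsilon$. Then the singular values of all pieces of $\Phi_f$ lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. As $\Phi_f$ and its inverse are PL maps on $\R^d$, both are $(1+\varepsilon)$-Lipschitz.

\emph{Step 3: binary search over the scales.} At most one term of \eqref{eq:sum} is nonzero, and we locate it with $O(k)$ neurons. Put $r=\|\zeta\|_\infty$, $\tau_k=\relu(\eta t)$ and $\mu_i=\lambda^{2^i}$. For $i=k-1,\dots,0$, compute
\begin{align*}
\tau_i&=\mu_i\tau_{i+1}+(\mu_i^{-1}-1)\big[\relu(r-\mu_i\tau_{i+1})-\relu(r-2\mu_i\tau_{i+1})\big],\\
\gamma_i&=\relu(\mu_i\tau_{i+1}-r)+\relu(r-2\mu_i\tau_{i+1}).
\end{align*}
We claim that
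\begin{equation}\label{eq:claim}
U_{f_k}(\tau_k,\zeta)=\clip\Big(U_T(\tau_0,\zeta),\ 10\min_i\gamma_i\Big).
\end{equation}
If $\tau_k=0$, all the $\tau_i$ vanish and both sides are zero. Otherwise, by homogeneity, assume $\tau_k=1$. The number $\gamma_i$ is the distance from $r$ to the interval $[\mu_i\tau_{i+1},2\mu_i\tau_{i+1}]$. We have $\tau_i=\mu_i\tau_{i+1}$ if $r$ lies below this interval, and $\tau_i=\tau_{i+1}$ if $r$ lies above it.

Suppose that $r$ belongs to no $I_j$, so that the left side of \eqref{eq:claim} is zero. If some $\gamma_i$ vanishes, so does the right side. If none vanishes, then $\tau_0=\lambda^j$ for some $0\le j<N$, and $U_T(\tau_0,\zeta)=0$.

Suppose now that $r\in I_j$. For an integer $l$, the point $r$ lies below $[\lambda^l,2\lambda^l]$ if $l\le j$ and above it if $l>j$. In both cases its distance from this interval is at least $r/2$. Hence, if $\tau_{i+1}=\lambda^a$ with $a$ an integer, then $\gamma_i\ge r/2$. Moreover $\tau_i=\lambda^{a+2^i}$ if $a+2^i\le j$, and $\tau_i=\lambda^a$ otherwise. The recursion thus builds the binary expansion of $j$, and $\tau_0=\lambda^j$. Since $T$ is $2$-Lipschitz and fixes $0$,
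\[
\|U_T(\tau_0,\zeta)\|_\infty\le3|\zeta|\le5r\le10\min_i\gamma_i .
\]
Clipping has no effect, and \eqref{eq:claim} follows from \eqref{eq:sum}.

By (F3), $U_T$ has a network whose size depends only on $\varepsilon$. The other operations in \eqref{eq:claim} use $O(k)$ neurons.
\end{proof}

\begin{proof}[Proof of (b)]
We iterate a doubling map, as in \cite{telg}. Let $\mathcal S$ be the boundary of $[-1,1]^2$. Parametrize it at constant speed by $e:\R/\mathbb Z\to\mathcal S$, with $e(0)=1\in\C$. Let $\mathcal A=\{1\le\|\zeta\|_\infty\le2\}$, and fix a PL homeomorphism $\kappa:[0,1]\times\mathcal S\to\mathcal A$ with $\kappa(0,c)=c$, $\kappa(1,c)=2c$ and $\kappa(\rho,e(0))=1+\rho$. Define
\[
f\big(\kappa(\rho,e(\theta))\big)=\kappa\big(\rho,e(\theta+2^k\rho)\big),
\]
and let $f$ be the identity outside $\mathcal A$. This is a twist with $|\nu(f)|=2^k$.

By (F3), there are PL maps $X,Y:\C\to\C$ and $Z:\C^2\to\C$, independent of $k$, such that
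\begin{itemize}
\item $X(\kappa(\rho,c))=e(\rho)$, and $X=e(0)$ outside $\mathcal A$;
\item $Y(e(\theta))=e(2\theta)$;
\item $Z\big(\kappa(\rho,e(\theta)),e(\varphi)\big)=\kappa\big(\rho,e(\theta+\varphi)\big)$, and $Z(\zeta,e(0))=\zeta$ for all $\zeta$.
\end{itemize}
For $Z$, extend $Z(\zeta,c)-\zeta$ to the cube $[-3,3]^4$ with zero boundary values, and then by zero outside it. Now $f(\zeta)=Z\big(\zeta,Y^k(X(\zeta))\big)$. Composing fixed networks without skip connections gives a network for $f$ with $O(k)$ neurons, whose weights and biases lie in a fixed finite set. Replace every bias $b$, including those of the output, by $b\,\relu(t)$. The new network computes $tf(\zeta/t)$ for $t>0$. For $t\le0$ it computes the limit of this expression as $t\downarrow0$, which is $\zeta$.
\end{proof}

\section{Results from Section~\ref{sec:upper}}\label{app:upper}

\noindent\textbf{Theorem~\ref{th:upper} (Repair in dimensions two and three).} \emph{A homogeneous PL homeomorphism of $\R^2$ has a regular program with at most five PL layers. One of $\R^3$, linear on a simplicial fan with $P$ maximal cones, has a regular program with $O(P)$ PL layers and a regular network with $P^{O(1)}$ neurons.}

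\begin{proof}
Every matrix in the Clarke Jacobian of a shear has the form $\Id+v\ell$, where the row $\ell$ is a convex combination of pieces of $\psi$. Its determinant is $1+\ell(v)>0$. So a composition of $L\ge1$ shears and any number of invertible linear maps gives a regular program of depth $L$.

\emph{Step 1: confining the support.} Write $y=(t,\xi)\in\R\times\R^{d-1}$. Choose an invertible linear map $A$ that sends $\{t\le-\|\xi\|_\infty\}$ into a maximal cone, on which $\Phi$ equals an invertible linear map $M$. The map $h(t,\xi)=(t+2\|\xi\|_\infty,\xi)$ and its inverse are shears. The homeomorphism
\[
\Psi=h\circ(MA)^{-1}\circ\Phi\circ A\circ h^{-1}
\]
is the identity on $\{t\le\|\xi\|_\infty\}$. It therefore maps the convex cone $\mathcal C=\{t\ge\|\xi\|_\infty\}$ onto itself. It remains to factor $\Psi$.

\emph{Step 2: the case $d=2$.} After a linear conjugation, $\Psi=(\Psi_1,\Psi_2)$ is the identity outside the sector $\{t>0,\ 1\le\xi/t\le2\}$. The PL function $a(s)=\Psi_1(1,s)$ is positive on $[0,\infty)$ and equals $1$ outside $[1,2]$.

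Choose an increasing PL homeomorphism $b$ of $[0,\infty)$ with $b(s)=s$ for $s\ge2$ and $b'/b>a'/a$ almost everywhere on $[1,2]$. For example, interpolate $2e^{\Lambda(s-2)}$ on a fine mesh of $[1,2]$, with $\Lambda$ large, and make $b$ linear on $[0,1]$. Put $\beta(t,\xi)=t\,b(\xi/t)$ for $t,\xi>0$, and $\beta(t,\xi)=\xi$ elsewhere. Consider the four homogeneous PL maps
\[
(t,\xi),\qquad(t,\beta),\qquad(\Psi_1,\beta),\qquad(\Psi_1,\Psi_2).
\]
All are the identity outside the open positive quadrant. Within it, the middle two act on the slopes of rays by $b$ and $b/a$, which are increasing homeomorphisms of $(0,\infty)$. So all four maps are orientation-preserving homeomorphisms. Two consecutive maps share a coordinate. Composing one with the inverse of the previous one thus changes only one coordinate and has pieces of positive determinant, so it is a shear. Hence $\Psi$ is a product of three shears, which proves (a).

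\emph{Step 3: the case $d=3$.} The map $h$ is linear on the four wedges cut out by the planes $\xi_1=\pm\xi_2$. Cut the fan of $(MA)^{-1}\Phi A$ along these planes and along their preimages under this map, and then apply $h$. This gives a fan with $O(P)$ faces on which $\Psi$ is linear.

In the plane $\{t=1\}$, take a triangle containing the section of $\mathcal C$. The fan subdivides it into $O(P)$ polygons, which we triangulate with $O(P)$ vertices. Enclose it in a larger triangle $\Delta$, and triangulate the collar, where $\Psi$ is the identity, without further vertices. We obtain a straight-line drawing $\Gamma$ of a maximal planar graph with $O(P)$ vertices and outer triangle $\Delta$. The map $\Psi$ is linear on the cone over each inner face.

For each vertex $a$, write $\Psi(1,a)=\rho_a\,(1,a')$ with $\rho_a>0$. The action of $\Psi$ on rays induces a homeomorphism of $\Delta$ which fixes the boundary and sends faces to triangles. So the points $a'$ define a second drawing $\Gamma'$, with the same cyclic orders and the same outer triangle. By (F4), there are drawings $\Gamma=\Gamma_0,\dots,\Gamma_r=\Gamma'$ with $r=O(P)$, in which $\Gamma_{i-1}$ and $\Gamma_i$ are joined by a morph in a single direction $v_i$.

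Let $S_i$ be linear on the cone over each inner face of $\Gamma_{i-1}$, and send each vertex in $\{t=1\}$ to its position in $\Gamma_i$. Outside the cone over the outer triangle, let $S_i$ be the linear map determined by the three outer vertices. Then $S_i$ is continuous, and $S_i-\Id$ takes its values in $\R\,(0,v_i)$. No triangle degenerates during a morph, so all pieces of $S_i$ have positive determinant. Thus $S_i$ is a shear with $O(P)$ pieces. The product $S_r\circ\dots\circ S_1$ is linear on the cones over the inner faces of $\Gamma$, sends $(1,a)$ to $(1,a')$, and is the identity outside the cone over $\Delta$.

It remains to restore the factors $\rho_a$, which equal $1$ at the outer vertices. For an inner vertex $a$, let $\phi_a$ be linear on the cones over the inner faces of $\Gamma'$, equal to $1$ at $(1,a')$, and zero at the other vertices and outside the cone over $\Delta$. The map
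\[
y\mapsto y+(\rho_a-1)\,\phi_a(y)\,(1,a')
\]
has pieces of determinant $1$ or $\rho_a$, so it is a shear. It preserves every cone over a face of $\Gamma'$ and rescales only the vertex ray through $(1,a')$. Applying all these shears after $S_r\circ\dots\circ S_1$ gives $\Psi$. We have used $O(P)$ shears, each with $O(P)$ pieces.

\emph{Step 4: ReLU networks.} For each shear, (F3) expresses $\psi$ through $P^{O(1)}$ binary maxima and minima of its pieces, since $O(P^2)$ planes cut $\R^3$ into $P^{O(1)}$ cells. Implement these as $\max(a,b)=a+\relu(b-a)$ and $\min(a,b)=a-\relu(a-b)$. For any slopes in $[0,1]$, the formal gradient of such an operation is a convex combination of those of its arguments. So the formal gradient of $\psi$ is a convex combination of its pieces, and every matrix $M(q)$ for the shear is invertible. For the composed network, $M(q)$ is a product of such matrices and of invertible linear maps.
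\end{proof}

\medskip
\noindent\textbf{Corollary~\ref{cor:worst} (The cost jumps in dimension three).}

\begin{proof}
Near $0$, a network with $K$ neurons agrees, up to a constant, with a homogeneous PL map. If the network is injective near $0$, this map is injective by homogeneity. Its image is an open cone containing $0$ by invariance of domain, so it is a homeomorphism. The claims for $d\le2$ follow.

For $d=3$, each of the at most $2^K$ activation patterns defines a cone by at most $K$ linear inequalities, and the map is linear on this cone. The planes involved, together with the coordinate planes, give a simplicial fan with $2^{O(K)}$ cones after triangulation. Theorem~\ref{th:upper}(b) gives the upper bounds.

The lower bounds follow from Theorem~\ref{th:main} with $\varepsilon=1$ and $k=\lfloor K/C_1\rfloor$, since a network has at least as many neurons as hidden layers.

For the last claim, use the notation of the proof of Proposition~\ref{prop:small}(a). Triangulate $\{\lambda\le\|\zeta\|_\infty\le1\}$ so that $T$ is affine on each triangle and the only boundary vertices are the eight corners. This is possible because $T$ is the identity near the boundary. Then $2^k$ scaled copies and two central triangles triangulate a square outside which $f$ is the identity. Take the cones over these triangles, and complete the fan with four cones containing the ray through $(-1,0)$. So $\Phi_f$ has $P=O(2^k)$, while Proposition~\ref{prop:turns} requires depth at least $2^k/144$.
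\end{proof}

\section{Results from Section~\ref{sec:train}}\label{app:train}

\noindent\textbf{Proposition~\ref{prop:stable} (Regularity is stable injectivity).} \emph{A network which is injective near $0$ stays injective on a fixed ball under small changes of the biases if it is regular. Otherwise, injectivity fails on every ball for open sets of arbitrarily close biases.}

\begin{proof}
Suppose that $H_{\bar b}$ is regular. Choose $r$ so small that the preactivations which are nonzero at $(0,\bar b)$ keep their signs for $y\in\mathbb B_r$ and $|b-\bar b|<r$. For $y,y'\in\mathbb B_r$ we can then write $h_i(y)-h_i(y')=q_i\,(a_i(y)-a_i(y'))$ with $q_i\in Q_i$. Hence $H_b(y)-H_b(y')=M(q)(y-y')$, which is nonzero when $y\ne y'$.

Suppose that $H_{\bar b}$ is not regular. We may shrink $r$ so that $H_{\bar b}$ is injective on $\mathbb B_r$. Its degree on this ball at the value $H_{\bar b}(0)$ is then some $\delta\in\{\pm1\}$. For $b$ close to $\bar b$, the degree of $H_b$ at $H_b(0)$ is also $\delta$.

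When only $q_i$ varies, $M(q)$ has the form $M'+q_iM''$ with $M''$ of rank at most one. So $\delta\det M(q)$ is affine in each $q_i$, and attains its minimum over $Q$ at a vertex $q^*$. It vanishes somewhere on $Q$, hence $\delta\det M(q^*)\le0$.

The map from $b$ to the vector $a$ of preactivations at $y=0$ is a homeomorphism of $\R^K$, with inverse
\[
b_i=a_i-\ell_i\big(0,\relu(a_1),\dots,\relu(a_{i-1})\big).
\]
Consider the set of biases for which $a_i>0$ when $q_i^*=1$ and $a_i<0$ when $q_i^*=0$. It is open, and $\bar b$ lies in its closure. For $b$ in this set, $H_b$ is affine near $0$ with Jacobian $M(q^*)$. If $H_b$ were injective on $\mathbb B_r$, then $M(q^*)$ would be invertible, and the degree at $H_b(0)$ would be $\operatorname{sign}\det M(q^*)=-\delta$. This is impossible for $b$ close to $\bar b$.
\end{proof}

\medskip
\noindent\textbf{Corollary~\ref{cor:bias} (Shallow networks lose uniqueness).}

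\begin{proof}
The network is injective near $0$, and by Theorem~\ref{th:main}(iii) it is not regular. The second part of Proposition~\ref{prop:stable} applies.
\end{proof}

\end{document}
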